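# Robust Isotonic Regression in Almost Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider isotonic regression of $n$ variables under nonconvex losses, on a grid with $k+1$ values. The pruning algorithm of Lim (2018) takes $O(n\log k)$ time for convex losses, but its guarantee for robust losses such as Tukey's biweight, SCAD and MCP is the $O(nk)$ of plain dynamic programming. We close this gap up to a subpolynomial factor. If the losses are piecewise polynomial of bounded degree with $q$ pieces in total, we find an exact global optimum on the grid in expected time $q\cdot\min(n,k)^{o(1)}\log k$. The pieces need not be convex, and the losses need not be continuous or quasiconvex. A deterministic version takes $q\cdot k^{o(1)}$ time. As a consequence, for black-box losses with $r$ bounded derivatives, average error $\epsilon$ can be reached in time $n\,\epsilon^{-1/r-o(1)}$. No deterministic algorithm achieves a better exponent.

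## 1 Introduction

Given possibly nonconvex losses $f_1,\dots,f_n:[0,1]\to\mathbb R$, we seek a global solution of

$$\min_{0\le x_1\le\dots\le x_n\le1}\ \sum_{i=1}^n f_i(x_i).\tag{1}$$

The choice $f_i(x)=(x-y_i)^2$ gives classical isotonic regression. To limit the influence of outliers, one replaces the square by a loss that levels off, and convexity is lost. As in Lim (2018), our main object is the discretized problem

$$\min\Big\{\sum_{i=1}^n f_i(x_i)\ :\ x_1\le\dots\le x_n,\ \ x_i\in\{0,\tfrac1k,\dots,1\}\Big\}.\tag{2}$$

Theorem 3.6 of Lim (2018) solves (2) in $O(nk)$ time in general and in $O(n\log k)$ time for convex losses. For robust losses, that paper observes a speedup over $O(nk)$ experimentally but does not prove one.

We prove a worst-case speedup for all piecewise polynomial losses of bounded degree. With $O(1)$ pieces per loss and $m=\min(n,k)$, the bounds compare as follows.

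| Method | Time for nonconvex losses |
|---|---|
| Dynamic programming; Lim (2018) | $O(nk)$ |
| Theorem 3.7, exact with random running time | $n\,2^{O(\sqrt{\log m\,\log\log m})}\log k$ expected |
| Theorem 3.7, deterministic | $n\,2^{O(\sqrt{\log m\,\log\log k})}(\log k)^{O(1)}$ |

Both new bounds are $n\,k^{o(1)}$. The first is also $n^{1+o(1)}\log k$ for every $k$, which is the convex bound up to a factor $n^{o(1)}$.

The algorithm passes the value function of the dynamic program through a whole block of indices at once. For each block, the grid splits into a small number of *cells*, inside which the block problem has a closed form. The main structural fact is that *only a few starting values are needed for solutions that leave their cell, however complicated the incoming value function is*. We prune the value function down to a small part that contains these values, and only that part enters the recursion.

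Section 2 sets up the dynamic program. Section 3 gives two pruning rules and the main theorem. Section 4 treats robust estimators and smooth losses. The structural facts are proved in Appendix A.

**Existing methods for isotonic regression.** For convex losses, Ahuja and Orlin (2001) solve (2) in $O(n\log k)$ time, and Rote (2019) gives an $O(n\log n)$ dynamic program for absolute loss. Kolmogorov et al. (2016) propagate piecewise descriptions of value functions for the related total variation problem. They obtain $O(n^2)$ time for nonconvex piecewise linear losses with $O(1)$ pieces each, and give no polynomial bound for nonconvex piecewise quadratics.

Bach (2018) treats nonconvex isotonic regression through submodular minimization. He shows that grids of size proportional to $\epsilon^{-1/2}$ suffice for smooth losses, and he uses local polynomial models to exploit higher smoothness. We know of no published almost linear bound for the biweight, SCAD or MCP.

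**Related problems and techniques.** Boundary-to-boundary distances in grid graphs, and their Monge property, are standard in string comparison (Apostolico et al., 1990). Running minima of piecewise functions are used in constrained changepoint detection (Hocking et al., 2017). Our cells combine the threshold decomposition of the objective (Hochbaum, 2001) with a hierarchy of lower envelopes, as in kinetic tournaments (Basch et al., 1999).

Our first pruning rule follows the sample-and-filter method of Clarkson (1995) and Karger et al. (1995), analyzed as in Gärtner and Welzl (2001). The second adapts the classical bisection search for minima of monotone matrices (see Aggarwal et al., 1987). In our setting the matrix entries are not directly available, and we cannot afford to visit every row.

## 2 Dynamic Programming over Blocks

Rescale the grid to $X=\{0,\dots,k\}$. All intervals below are intervals of integers. Assume $n,k\ge4$, and put $m=\min(n,k)$ and $L=\lceil\log_2(k+1)\rceil$. Time counts arithmetic operations and comparisons. No root-finding oracle is used.

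Fix a degree bound $d$. Implicit constants, and constants written $c$, depend only on $d$. A *piece* of $G:X\to\mathbb R\cup\{\infty\}$ is an interval on which $G$ is either $\infty$ or a polynomial of degree at most $d$. The *size* $|G|$ is the least number of pieces that partition $X$. Computed functions are always stored with this least number of pieces (Lemma A.1).

We write $G|_Y$ for the function equal to $G$ on $Y$ and to $\infty$ elsewhere. The function $\delta_a$ is $0$ at $a$ and $\infty$ elsewhere.

**Assumption 2.1.** *Each $f_i$ is finite and is given as a sorted list of $q_i$ pieces.*

A *block* is a set $B=\{s,\dots,t\}$ of consecutive indices. Put $q_B=\sum_{i\in B}q_i$ and $q=\sum_{i=1}^nq_i$. Define

$$H_B(a,b)=\min\Big\{\sum_{i\in B}f_i(x_i):a\le x_s\le\dots\le x_t\le b\Big\},$$

which is $\infty$ exactly when $a>b$. The forward and backward updates are

$$T_BG(b)=\min_a\,[G(a)+H_B(a,b)],\qquad T_B^*G(a)=\min_b\,[H_B(a,b)+G(b)].$$

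If $B$ is split into consecutive blocks $B_1,\dots,B_\gamma$, then $T_B=T_{B_\gamma}\cdots T_{B_1}$. The optimal value of (2) is $T_{\{1,\dots,n\}}G(k)$ for $G\equiv0$.

The function $H=H_B$ satisfies the Monge inequality

$$H(a,b)+H(a',b')\le H(a,b')+H(a',b)\qquad(a\le a',\ b\le b').\tag{3}$$

Indeed, if the right side is finite, take optimal vectors for its two terms. Their coordinatewise minimum and maximum are feasible for the two terms on the left and have the same total cost.

For a partition $\mathcal K$ of $X$ into intervals, the *local update* $T_B^{\mathcal K}G(b)$ is defined like $T_BG(b)$, with $a$ restricted to the interval of $\mathcal K$ that contains $b$. A pair $(a,b)$ *crosses* $\mathcal K$ if $a$ and $b$ lie in different intervals.

## 3 A Pruning Algorithm for Piecewise Polynomial Losses

**Definition 3.1.** *An interval $J\subseteq X$ is a* cell *of $B$ if there are polynomials $U,V$ of degree at most $d$ such that $H_B(a,b)=U(a)+V(b)$ for all $a\le b$ in $J$.*

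Subintervals of cells are cells. On a cell, the local update is $V$ plus the running minimum of $G+U$. So if $\mathcal K$ consists of cells of $B$, Lemma A.1 gives

$$|T_B^{\mathcal K}G|=O(|G|+|\mathcal K|),\tag{4}$$

and this function can be computed in $O(L(|G|+|\mathcal K|))$ time.

**Definition 3.2.** *A* strict chain *for $B$ is a sequence of pairs $(a_u,b_u)$ with $a_u\le b_u$ and $a_1<a_2<\cdots$, such that consecutive pairs satisfy*

$$H_B(a_u,b_u)+H_B(a_{u+1},b_{u+1})<H_B(a_u,b_{u+1})+H_B(a_{u+1},b_u).\tag{5}$$

By (3), a strict chain also has $b_1<b_2<\cdots$.

Fix integers $h\ge1$ and $\beta\ge2$ with $\beta\le m\le\beta^h$, and put $\ell=1+\log_2\beta$. We organize a block of at most $\beta^h$ indices as a tree with its root at level $h$. A node at level $g$ is a block of at most $\beta^g$ indices. For $g\ge1$ it is split into at most $\beta$ consecutive children at level $g-1$.

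**Proposition 3.3.** *For a suitable constant $c$, let $\Lambda=\beta^3(c\ell)^{h+2}$. Consider such a tree with root $B_0$.*

1. *In total time $O(L\Lambda q_{B_0})$ we can compute, for every node $B$, a partition $\mathcal J_B$ of $X$ into at most $\Lambda q_B$ cells of $B$, together with their polynomials.*
2. *In any strict chain for a node $B$, at most $\Lambda q_B$ pairs cross $\mathcal J_B$.*
3. *Every block $B$ of at most $\beta^h$ indices, whether or not it is a node, satisfies $|T_BG|=O(|G|+\Lambda q_B)$ for all $G$.*

The proof is in Appendix A. Reversing both the indices and the grid exchanges $T$ and $T^*$ and preserves cells and strict chains. We therefore describe only the computation of $T_BG$. The mirror image of the procedure computes $T_B^*G$.

At a leaf, $T_{\{i\}}G(b)=\min_{a\le x\le b}[G(a)+f_i(x)]$ is obtained from two running minima in $O(L(|G|+q_i))$ time.

At an internal node $B$, a *sweep* computes $T_BG'$ or $T_B^*G'$ by calling the procedure recursively on each child in turn. Apply Proposition 3.3(3) to the union of the children already processed. It shows that

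$$\text{every function in a sweep with input }G'\text{ has size }O(|G'|+\Lambda q_B).\tag{6}$$

Our aim is to obtain $T_BG$ from a few sweeps with small inputs. In Sections 3.1 and 3.2, fix an internal node $B$ and an input $G$ that is finite somewhere. Let $a_0$ be the first point at which $G$ is finite, and write

$$v(a,b)=G(a)+H_B(a,b),\qquad G^{\rm loc}=T_B^{\mathcal J_B}G.$$

The function $v$ also satisfies (3), and $T_BG(b)$ is finite exactly for $b\ge a_0$. For such $b$, a minimizer of $v(\cdot,b)$ is called a *source* of $b$.

### 3.1 Pruning via sampling

Let $\Pi$ be the set of stored finite pieces of $G$ other than the one containing $a_0$. For $\mathcal S\subseteq\Pi$, let $G_{\mathcal S}$ be the restriction of $G$ to the pieces in $\mathcal S$ and the piece containing $a_0$. Put

$$F_{\mathcal S}=\min(G^{\rm loc},T_BG_{\mathcal S})\ \ge\ T_BG.$$

A piece $\pi\in\Pi$ *violates* $\mathcal S$ if $v(a,b)<F_{\mathcal S}(b)$ for some $a\in\pi$ and some $b$. Members of $\mathcal S$ do not violate $\mathcal S$.

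**Algorithm 1: computing $T_BG$ by sampling.**

1. Compute $G^{\rm loc}$. Put each piece of $\Pi$ into $\mathcal S$ independently with probability $1/\beta$. Compute $T_BG_{\mathcal S}$ by a sweep.
2. In each $J\in\mathcal J_B$, let $z_J$ be the first point $z\ge a_0$ with $G^{\rm loc}(z)\le T_BG_{\mathcal S}(z)$, or $\max J$ if there is none. Let $Z=\bigcup_J\{b\in J:a_0\le b\le z_J\}$.
3. Compute $R=T_B^*\big((-F_{\mathcal S})|_Z\big)$ by a sweep. Let $\mathcal V$ consist of the pieces in $\Pi$ on which $G+R$ takes a negative value.
4. Compute $F_{\mathcal S\cup\mathcal V}$ using a third sweep, and return it.

**Proposition 3.4.** *The set $\mathcal V$ consists exactly of the pieces that violate $\mathcal S$. Algorithm 1 always returns $T_BG$, and $\mathbb E|\mathcal V|\le\beta\Lambda q_B$.*

*Proof.* We have $G(a)+R(a)=\min_{b\in Z}[v(a,b)-F_{\mathcal S}(b)]$. For the first claim, we must show that every violation is visible in $Z$.

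Suppose $v(a,b)<F_{\mathcal S}(b)$ with $b\in J$ and $b>z=z_J$. Since $v(a,b)<G^{\rm loc}(b)$, the point $a$ lies to the left of $J$. Choose $\alpha\in J$ with $v(\alpha,z)=G^{\rm loc}(z)=F_{\mathcal S}(z)<\infty$. Then $v(a,b)<G^{\rm loc}(b)\le v(\alpha,b)$. By (3),

$$v(a,z)+v(\alpha,b)\le v(a,b)+v(\alpha,z).$$

Hence $v(a,z)<F_{\mathcal S}(z)$, and $z\in Z$ as required.

Next let $a$ be a source of some $b\ge a_0$. If the piece of $a$ is retained in $G_{\mathcal S\cup\mathcal V}$, then $F_{\mathcal S\cup\mathcal V}(b)\le v(a,b)$. Otherwise that piece does not violate $\mathcal S$, and $F_{\mathcal S\cup\mathcal V}(b)\le F_{\mathcal S}(b)\le v(a,b)$. So the output is $T_BG$.

Call $\pi\in\mathcal S$ *essential* if it violates $\mathcal S\setminus\{\pi\}$, and choose a pair $(a_\pi,b_\pi)$ witnessing this. The pair crosses $\mathcal J_B$, because its value is below $G^{\rm loc}(b_\pi)$. Moreover, $v(a_\pi,b_\pi)<v(a_{\pi'},b_\pi)$ for every other essential $\pi'$. Adding this inequality to the one with $\pi$ and $\pi'$ exchanged gives (5). The chosen pairs, sorted by $a_\pi$, thus form a strict chain. By Proposition 3.3(2), at most $\Lambda q_B$ pieces are essential.

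The event that $\pi$ violates $\mathcal S\setminus\{\pi\}$ is independent of whether $\pi\in\mathcal S$. Summing over $\pi$ gives

$$\mathbb E|\mathcal V|=(\beta-1)\,\mathbb E[\text{number of essential pieces}]\le\beta\Lambda q_B.\qquad\square$$

### 3.2 Pruning via bisection

The deterministic rule uses the following consequence of (3). If $\alpha$ is a source of $b$, then

$$v(\alpha,y)\le v(a,y)\quad\text{whenever}\quad(a\ge\alpha,\ y\le b)\ \text{ or }\ (a\le\alpha,\ y\ge b).\tag{7}$$

In both cases (3) gives $v(\alpha,y)+v(a,b)\le v(\alpha,b)+v(a,y)$, and $v(\alpha,b)$ is finite and at most $v(a,b)$.

This version of the procedure also returns a table from which a source of any point can be read in $O(L)$ time. At a leaf, the table records where the running minima are attained. After a sweep, composing the children's tables gives a source in $O(\beta L)$ time.

We maintain a sorted set $Q\subseteq[a_0,k]$ and a nondecreasing map $\sigma$ that assigns a source to each point of $Q$. Put $A=\sigma(Q)$. Consecutive points $b<b'$ of $Q$ form an *open gap* if

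$$b'>b+1,\qquad \sigma(b)<\sigma(b'),\qquad\text{and }(\sigma(b),b')\text{ crosses }\mathcal J_B.$$

**Algorithm 2: computing $T_BG$ by bisection.**

1. Set $Q=\{a_0,k\}$ and $\sigma(a_0)=a_0$. Using a sweep, let $\sigma(k)$ be the leftmost minimizer of $G+T_B^*\delta_k$.
2. While there are open gaps, perform the following round.
   - Let $M$ be the set of their midpoints, rounded down. Compute $F=T_B(G|_A)$ and $R=T_B^*((-F)|_M)$ by two sweeps.
   - For each open gap $(b,b')$ with midpoint $y$, minimize $G+R$ on $I=[\sigma(b),\sigma(b')]$. If the minimum is negative, let $\sigma(y)$ be a minimizer. Otherwise, read from the tables a point $\bar a\in A$ with $v(\bar a,y)=F(y)$, and let $\sigma(y)$ be the point of $I$ nearest to $\bar a$.
   - Add $M$ to $Q$ and update $A$.
3. Return $\min(G^{\rm loc},T_B(G|_A))$, using one more sweep.

**Proposition 3.5.** *Algorithm 2 returns $T_BG$ and yields a source table. It has at most $L$ rounds, each with at most $2\Lambda q_B$ open gaps.*

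*Proof.* **The assigned points are sources.** Consider an open gap $(b,b')$ with midpoint $y$. By (7), moving any source of $y$ to the nearest point of $I$ gives another source. Every other $y'\in M$ satisfies $y'<b$ or $y'>b'$, so (7) also gives $v(a,y')\ge F(y')$ for all $a\in I$. Therefore

$$\min\{0,\,G(a)+R(a)\}=\min\{0,\,v(a,y)-F(y)\}\qquad(a\in I).$$

If the minimum of $G+R$ on $I$ is negative, then $\sigma(y)$ is a source of $y$ and is strictly better at $y$ than every member of $A$. In particular it lies in the interior of $I$. Otherwise $T_BG(y)=F(y)$, so $\bar a$ and $\sigma(y)$ are both sources. In this case $\sigma(y)$ is an endpoint of $I$, since $A$ has no point in the interior of $I$. In both cases $\sigma$ stays nondecreasing.

**There are few open gaps.** For $\alpha\in A$, let $\tau(\alpha)$ be the point of $Q$ for which $\alpha$ was first assigned, with $a_0$ assigned first of all. Two sources introduced in the same round are separated by an older one. Hence neighbours $\alpha<\alpha'$ in $A$ were introduced at different times. Each is optimal at its own point $\tau$, and there the later one is strictly better than the earlier one. Adding the two inequalities gives (5). So the pairs $(\alpha,\tau(\alpha))$ form a strict chain.

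Distinct open gaps $(b,b')$ give distinct pairs of neighbours $\alpha=\sigma(b)$, $\alpha'=\sigma(b')$, and

$$\alpha\le\tau(\alpha)\le b<b'\le\tau(\alpha').$$

Since $(\alpha,b')$ crosses $\mathcal J_B$, either $(\alpha,\tau(\alpha))$ or $(\tau(\alpha),\tau(\alpha'))$ crosses it. The first happens at most $\Lambda q_B$ times, by Proposition 3.3(2). The second happens at most $|\mathcal J_B|\le\Lambda q_B$ times, since $\tau$ is increasing.

**Termination and output.** Each round halves every open gap and leaves the other gaps unchanged, so there are at most $L$ rounds. At the end, let $y$ lie strictly between consecutive points $b<b'$ of $Q$. By (7), $y$ has a source in $[\sigma(b),\sigma(b')]$. If $\sigma(b)=\sigma(b')$, this source is in $A$. Otherwise $[\sigma(b),b']$ lies in one cell, and so $T_BG(y)=G^{\rm loc}(y)$. The output is therefore correct. The table consists of $Q$, $\sigma$ and the locations of the running minima in $G^{\rm loc}$. $\square$

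### 3.3 Putting it all together

**Proposition 3.6.** *For a block $B$ of at most $m$ indices, $T_BG$ and $T_B^*G$ can be computed in time $\Gamma\cdot(|G|+q_B)$. With Algorithm 1 this is an expected time and $\Gamma=\beta^5\ell^{O(h)}L$. With Algorithm 2, $\Gamma=\beta^4L^{O(h)}$.*

*Proof.* The cells are computed once, within the stated time, by Proposition 3.3(1).

*Algorithm 1.* We show that a call at level $g$ has expected cost at most $L(\mu_g|G|+\nu_gq_B)$, where $\mu_0,\nu_0=O(1)$. The work outside the sweeps is $O(L(|G|+\Lambda q_B))$.

On $Z$, the function $F_{\mathcal S}$ agrees with $T_BG_{\mathcal S}$ except at one point per cell at most. So the second sweep has input size $O(|\mathcal S|+\Lambda q_B)$. By (6) and Proposition 3.4, each child is called three times, on inputs of expected size $O(|G|/\beta+\beta\Lambda q_B)$. There are at most $\beta$ children, so we may take

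$$\mu_g=c(1+\mu_{g-1}),\qquad \nu_g=3\nu_{g-1}+c\beta^2\Lambda(1+\mu_{g-1}).$$

Thus $\mu_h=2^{O(h)}$ and $\nu_h=2^{O(h)}\beta^2\Lambda$.

*Algorithm 2.* Proposition 3.5 gives $|Q|=O(L\Lambda q_B)$. The work outside the sweeps is $O(L^2|G|+\beta L^3\Lambda q_B)$. By (6), each child is called $O(L)$ times on inputs of size $O(L\Lambda q_B)$. A call at level $g$ therefore costs at most $O(L^2|G|)+\nu_gq_B$, where now

$$\nu_0=O(L),\qquad \nu_g=cL\nu_{g-1}+c\beta L^4\Lambda.$$

Since $\ell=O(L)$, this gives $\nu_h=\beta^4L^{O(h)}$. $\square$

**Theorem 3.7.** *Suppose the losses are piecewise polynomial of degree at most a fixed $d$, with $q$ pieces in total, and let $m=\min(n,k)$. An exact global minimizer of Problem (2) can be computed*

1. *by an always correct randomized algorithm, in expected time*
$$q\cdot2^{O(\sqrt{\log m\,\log\log m})}\cdot\log k;$$
2. *by a deterministic algorithm, in time*
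$$q\cdot2^{O(\sqrt{\log m\,\log\log k})}\cdot(\log k)^{O(1)}.$$

*Proof.* Split the indices into $\lceil n/m\rceil$ blocks of at most $m$ indices. Starting from $G\equiv0$, apply their forward updates in order and store each input. If there is more than one block, then $m=k$. Every function has size at most $k+1$, so the inputs have total size $O(n)$. This pass therefore costs $O(\Gamma q)$ and gives the optimal value.

To recover a solution, visit the blocks in reverse order, starting with $b=k$. For a block $B$ with stored input $G$, choose $a$ minimizing $G+T_B^*\delta_b$. Assign the range $[a,b]$ to $B$, and use $a$ as the upper end for the preceding block.

Next, split each block with range $[a,b]$ and more than one index into halves $B',B''$. Choose $z$ minimizing $T_{B'}\delta_a+T^*_{B''}\delta_b$, and recurse with ranges $[a,z]$ and $[z,b]$. For a single index $i$, minimize $f_i$ on its range. Each choice attains the minimum in the dynamic program, so the resulting vector is optimal. There are $O(\log m)$ levels of halving, each costing $O(\Gamma q)$.

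Finally, take $\beta=\lceil m^{1/h}\rceil$. For Algorithm 1, choose $h=\lceil\sqrt{\log_2m/\log_2\log_2m}\,\rceil$ and use $\ell=O(\log m)$. For Algorithm 2, choose $h=\lceil\sqrt{\log_2m/\log_2L}\,\rceil$. Substituting into $O(\Gamma q\log m)$ gives the two bounds. $\square$

## 4 Robust Estimators and Smooth Losses

Call a feasible point of (1) *$\epsilon$-accurate* if its average loss $\frac1n\sum_if_i(x_i)$ is within $\epsilon$ of the minimum, where $\epsilon\le1/2$. Rounding down to the grid preserves the order constraints. For $1$-Lipschitz losses, it increases the average loss by at most $1/k$.

**Example: Tukey's biweight.** With scale $\kappa$, the loss is

$$f_i(x)=\frac{\kappa^2}{6}\Big(1-\max\big\{0,\,1-(x-y_i)^2/\kappa^2\big\}^3\Big).$$

It has at most three pieces, of degree at most six. SCAD, MCP and Hampel's loss have $O(1)$ pieces of degree at most two. For each of these losses with fixed parameters, Theorem 3.7 gives an $\epsilon$-accurate solution in expected time

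$$n\cdot\min(n,1/\epsilon)^{o(1)}\log(1/\epsilon).$$

The earlier guarantee was $O(n/\epsilon)$, or $O(n/\sqrt\epsilon)$ for smooth losses on the grid of Bach (2018). For error $\epsilon$ in the unnormalized sum, replace $\epsilon$ by $\epsilon/n$. The expected time is then $n^{1+o(1)}\log(1/\epsilon)$.

The method also applies when the losses are available only through evaluations.

**Theorem 4.1.** *Fix an integer $r\ge1$. Suppose each $f_i\in C^r[0,1]$ satisfies $|f_i'|\le1$ and $|f_i^{(r)}|\le1$. An $\epsilon$-accurate solution can be found deterministically with $O_r(n\epsilon^{-1/r})$ evaluations, in time*

$$n\,\epsilon^{-1/r}\,2^{O_r\left(\sqrt{\log(2/\epsilon)\log\log(2/\epsilon)}\right)}.$$

*For all sufficiently small $\epsilon$, every deterministic algorithm needs $\Omega_r(n\epsilon^{-1/r})$ evaluations.*

*Proof.* Divide $[0,1]$ into $\lceil(4/\epsilon)^{1/r}\rceil$ equal segments, and interpolate each $f_i$ at $r$ points of each segment. The resulting piecewise polynomials have degree at most $r-1$ and uniform error at most $\epsilon/4$. Apply Theorem 3.7(2) to them with $k=\lceil2/\epsilon\rceil$. The average error is at most $2(\epsilon/4)+1/k\le\epsilon$. The time bound follows from $q=O(n\epsilon^{-1/r})$ and $m\le k$.

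The lower bound uses the standard hidden-bump argument. Fix a smooth $\psi\ge0$ supported in $(0,1)$ with $|\psi'|,|\psi^{(r)}|\le1$ and $\psi(1/2)=\eta>0$. Let $K=\lfloor(\eta/(4\epsilon))^{1/r}\rfloor$, and take $\epsilon$ small enough that $K\ge4$.

Suppose an algorithm makes at most $nK/4$ evaluations when all losses are zero. Mark each queried pair $(i,x)$ and each output pair $(i,x_i)$. There are at most $nK/2$ marks, so some open segment $(j/K,(j+1)/K)$ contains at most $n/2$ of them. At least $n/2$ indices have no mark in this segment. For these indices, change the loss to $-K^{-r}\psi(Kx-j)$.

The new losses satisfy the hypotheses. The algorithm sees the same answers, so it returns the same point, which still has loss zero. The constant vector with entries $(j+\frac12)/K$ has average loss at most $-\eta K^{-r}/2\le-2\epsilon$. The output is therefore not $\epsilon$-accurate. $\square$

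The Cauchy, Welsch and Geman–McClure losses at a fixed scale have bounded derivatives of every order. For them, Theorem 4.1 gives time $O_\delta(n\epsilon^{-\delta})$ for every $\delta>0$. At the other end, the case $r=1$ shows that no deterministic algorithm improves on $O(n/\epsilon)$ for general Lipschitz black-box losses, so some structural assumption is necessary.

## 5 Conclusions and Future Work

For piecewise polynomial losses, nonconvex isotonic regression can be solved within a subpolynomial factor of the time known for convex losses. For smooth black-box losses, the same algorithm attains the optimal deterministic exponent of $1/\epsilon$.

These are worst-case bounds on arithmetic operations, and we have not implemented the algorithms. For convex losses the scaling algorithm remains faster. It is open whether our subpolynomial factor can be made polylogarithmic for general polynomial pieces. It would also be useful to extend the cell structure to total variation penalties and to tree orders.

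## A Proof of Proposition 3.3

### A.1 Elementary facts on piecewise polynomials

We use one external result, a weak form of the Davenport–Schinzel bound (Szemerédi, 1974; see Pettie, 2015). *Fix $D$. A sequence over $N\ge2$ symbols with no two equal adjacent terms, and with no alternating subsequence $xyxy\cdots$ of length $D$ on two distinct symbols, has length $O_D(N\log N)$.*

**Lemma A.1.** *Suppose the functions and partitions involved are given with $P$ pieces and intervals in total.*

1. *The sum or minimum of two functions has size $O(P)$ and can be computed in $O(PL)$ time. The same holds for a running minimum restarted at each interval of a partition, together with the locations where it is attained.*
2. *A description of a function with the least number of pieces can be computed in $O(P)$ time.*
3. *For $\gamma\le\beta$ functions, let the winner at a point be the piece with the least value, with ties broken by function index. The domain splits into $O(P\ell)$ runs with a constant winner. These runs can be computed in $O(\beta P\ell L)$ time.*

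*Proof.* Write $\Delta p(z)=p(z)-p(z-1)$. A polynomial $p$ of degree at most $d$ has at most $2d+1$ runs of constant sign on an interval, counting zero as a sign. They can be found in $O(L)$ time by induction on the degree. The sign runs of $\Delta p$ give $O(1)$ intervals on which $p$ is monotone, and binary search applies on each.

For (1), merge the breakpoints and split by the sign of a difference, or into monotone pieces. On a monotone piece, a running minimum consists of at most one constant part followed by the polynomial itself.

For (2), proceed greedily from the left within each maximal finite stretch. Interpolate the next $d+1$ values, or all remaining values if there are fewer, and extend as far as possible. Within a stored piece, a disagreement either occurs among the next $d+1$ points or does not occur at all. The total work is therefore $O(P)$. The greedy choice is optimal because subintervals of pieces are pieces.

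For (3), sort the left endpoints of all pieces with multiplicity, and start a new slab at every $\gamma$-th endpoint. There are $O(P/\gamma)$ slabs, each meeting at most $2\gamma$ pieces. For any two pieces, the domain splits into at most $2d+3$ intervals, on each of which only one of the two can win. So alternations of winners have bounded length, and each slab contains $O(\gamma\ell)$ runs. To compute the runs, add the functions one at a time and merge adjacent runs with the same winner. Every intermediate envelope obeys the same bound. $\square$

### A.2 Main proof

Put $E_g=\beta(c_1\ell)^{g+1}$ for a sufficiently large constant $c_1\ge2$. In each induction below, $B$ has at most $\beta^g$ indices and is organized as a tree with its root at level $g$. For $g\ge1$, its children are $B_1,\dots,B_\gamma$.

**Lemma A.2 (few cells).** *There is a partition $\mathcal J_B$ of $X$ into at most $E_gq_B$ cells of $B$. The partitions for all nodes of the tree can be computed in $O(\beta\ell LE_gq_B)$ time.*

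*Proof.* For $B=\{s,\dots,t\}$ and $s-1\le p\le t$, put $S_p=\sum_{i=p+1}^tf_i$. *Step $z$* is the passage from $z-1$ to $z$. A *pivot* at step $z$ is an index $p$ minimizing $\Delta S_p(z)$.

We construct intervals $J$ with two properties. Each $J$ lies within one given piece of every $f_i$, $i\in B$. Each $J$ also carries an index $p$ that is a pivot at all steps inside $J$.

Such an interval is a cell. Let $a\le x_s\le\dots\le x_t\le b$ with $a,b\in J$, and define $p(z)$ by $\{i:x_i\ge z\}=\{p(z)+1,\dots,t\}$. Then

$$\sum_{i\in B}f_i(x_i)=S_{s-1}(a)+\sum_{z=a+1}^b\Delta S_{p(z)}(z)\ \ge\ S_{s-1}(a)-S_p(a)+S_p(b).$$

Equality holds when $x_i=a$ for $i\le p$ and $x_i=b$ for $i>p$. So we may take $U=S_{s-1}-S_p$ and $V=S_p$.

For $g=0$, split the single loss into $O(q_B)$ monotone pieces.

For $g\ge1$, refine each child's partition at all breakpoints of the losses in $B$. The total number of refined cells is

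$$P\le(E_{g-1}+\beta)q_B\le2E_{g-1}q_B.$$

Define a function $e_j$ on steps as follows. Inside a refined cell of $B_j$ with pivot $p$, let $e_j=\Delta S_p$. At steps between refined cells, let $e_j=\infty$. These functions have at most $2P$ pieces in total.

The suffix sums of $B_j$ differ from the corresponding suffix sums of $B$ by one common function, namely the total loss of the later children. Every suffix sum of $B$ arises in this way from some child. Hence, at a step where all $e_j$ are finite, the index attached to the winning piece is a pivot for $B$.

Cut $X$ at every step where some $e_j$ is infinite, and at the first step of every run of winners. The resulting intervals have both required properties, with any index serving for a singleton. By Lemma A.1(3), their number is $O(P\ell)$. This is at most $E_gq_B$ when $c_1$ is large enough.

For the computation, each node also stores its total loss, which has at most $q_B$ pieces. The totals of the later children are found by merging, in $O(\beta q_B)$ time. Adding them to the children's polynomials $V$ gives the required polynomials $S_p$. The envelope costs $O(\beta P\ell L)$. The total costs of the levels form a geometric series, which gives the time bound. $\square$

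**Lemma A.3 (few crossings).** *For every partition $\mathcal K$ of $X$ into intervals, at most $\beta(E_gq_B+|\mathcal K|)$ pairs of a strict chain for $B$ cross $\mathcal K$.*

*Proof.* Let $g=0$ and $B=\{i\}$, and let $x_u$ minimize $f_i$ on $[a_u,b_u]$. Both $x_u$ and $x_{u+1}$ lie in $[a_u,b_{u+1}]$. If either lay in $[a_{u+1},b_u]$, then (5) would fail. Hence $x_u<a_{u+1}$ and $b_u<x_{u+1}$. The intervals $[a_u,x_u]$ are thus pairwise disjoint, and so are the intervals $[x_u,b_u]$. Each boundary of $\mathcal K$ is crossed by at most two pairs, and $2\le\beta$.

Now let $g\ge1$, and write $H_j=H_{B_j}$. For each pair choose $a_u=z^u_0\le\dots\le z^u_\gamma=b_u$ with

$$H_B(a_u,b_u)=\sum_{j=1}^\gamma H_j(z^u_{j-1},z^u_j).$$

We claim that, for each $j$, the pairs $(z^u_{j-1},z^u_j)$ form a strict chain for $B_j$. Exchange the tails of the sequences $z^u$ and $z^{u+1}$ from position $j$ on. This gives candidates for $H_B(a_u,b_{u+1})$ and $H_B(a_{u+1},b_u)$, and changes the total cost by

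$$H_j(z^u_{j-1},z^{u+1}_j)+H_j(z^{u+1}_{j-1},z^u_j)-H_j(z^u_{j-1},z^u_j)-H_j(z^{u+1}_{j-1},z^{u+1}_j).$$

By (5) for $B$, this quantity is positive, possibly infinite. That is (5) for $B_j$. Starting from $z_0^u<z_0^{u+1}$, inequality (3) now gives $z_j^u<z_j^{u+1}$ for each $j$ in turn. This proves the claim.

By induction and Lemma A.2, the number of $u$ for which some $(z^u_{j-1},z^u_j)$ crosses $\mathcal J_{B_j}$ is at most

$$\sum_j2\beta E_{g-1}q_{B_j}\le\beta E_gq_B.$$

Consider any other $u$ for which $(a_u,b_u)$ crosses $\mathcal K$. Charge it to a child $j$ and a boundary step $z$ of $\mathcal K$ with $z^u_{j-1}<z\le z^u_j$.

Suppose $u<u'$ receive the same charge. Then both of their pairs for $B_j$ lie in the cell of $\mathcal J_{B_j}$ that contains $z-1$ and $z$. By monotonicity, the pair for $u+1$ also lies in this cell and straddles step $z$. Definition 3.1 then applies to all four terms of the displayed change in cost, and makes it zero. This is a contradiction. So the charges are distinct, and there are at most $\beta|\mathcal K|$ of them. $\square$

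Put $P_g=\beta^3(c_2\ell)^{g+2}$ for a sufficiently large constant $c_2\ge c_1$.

**Lemma A.4 (few new pieces).** *For every partition $\mathcal J$ of $X$ into at most $E_gq_B$ intervals and every $G$, there is a function $\Phi$ with*

$$T_BG=\min(T_B^{\mathcal J}G,\Phi),\qquad|\Phi|\le P_gq_B.$$

*Proof.* If $\mathcal K$ refines $\mathcal J$, then $T_BG\le T_B^{\mathcal J}G\le T_B^{\mathcal K}G$. It therefore suffices to prove the identity with some refinement $\mathcal K$ in place of $\mathcal J$.

Let $g=0$ and $B=\{i\}$. Refine $\mathcal J$ to a partition $\mathcal K$ with $O(E_0q_i)$ intervals, on each of which $f_i$ is one monotone polynomial. For $b\in K\in\mathcal K$, let $\Phi(b)$ be the minimum of $G(a)+f_i(x)$ over $a\le x\le b$ with $a<\min K$. Choices with $x<\min K$ contribute a constant. The other choices contribute a constant plus the running minimum of $f_i$ on $K$. Thus $\Phi$ has $O(1)$ pieces on each $K$, as required.

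Let $g\ge1$, and put $D_j=B_{j+1}\cup\dots\cup B_\gamma$. For $j<\gamma$, Lemma A.2 gives a partition into at most $E_gq_B$ cells of $D_j$. Let $\mathcal K$ be the common refinement of these partitions, of $\mathcal J$, and of all the $\mathcal J_{B_j}$. Then

$$|\mathcal K|\le(\beta+1)E_gq_B.$$

Put $G_0=G$ and $G_j=T_{B_j}G_{j-1}$. By induction,

$$G_j=\min\big(T_{B_j}^{\mathcal J_{B_j}}G_{j-1},\,\Phi_j\big),\qquad|\Phi_j|\le P_{g-1}q_{B_j}.$$

Consider $b\in K\subseteq J$, with $K\in\mathcal K$ and $J\in\mathcal J_{B_j}$. In the local update above, the points $a\in J$ to the left of $K$ contribute $V(b)$ plus a constant depending only on $K$. Here $V$ is the second polynomial of the cell $J$. These contributions form a function of size at most $|\mathcal K|$. Let $\Psi_j$ be its minimum with $\Phi_j$. Then

$$G_j=\min(T_{B_j}^{\mathcal K}G_{j-1},\Psi_j),\qquad|\Psi_j|=O(P_{g-1}q_{B_j}+|\mathcal K|).$$

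Local updates distribute over minima. For a fixed $\mathcal K$, the local updates of consecutive blocks also compose to the local update of their union. The reason is that, for $a\le z\le b$, the points $a,b$ share an interval exactly when both $a,z$ and $z,b$ do. Unrolling the recursion gives

$$T_BG=\min(T_B^{\mathcal K}G,\Phi),\qquad\Phi=\min_{1\le j\le\gamma}T_{D_j}^{\mathcal K}\Psi_j,$$

where the term for $j=\gamma$ is $\Psi_\gamma$.

The intervals of $\mathcal K$ are cells of every nonempty $D_j$. So (4) and Lemma A.1(3) give

$$|\Phi|\le c\ell\sum_j\big(P_{g-1}q_{B_j}+|\mathcal K|\big)\le c\ell\,(P_{g-1}+2\beta^2E_g)\,q_B.$$

Since $\beta^2E_g\le P_{g-1}$, this is at most $P_gq_B$ once $c_2\ge3c$. $\square$

*Proof of Proposition 3.3.* Take $\Lambda=P_h$, which is at least $2\beta\ell E_h$. Part (1) follows from Lemma A.2. Part (2) follows from Lemma A.3 with $\mathcal K=\mathcal J_B$. For part (3), organize $B$ as a tree of its own and apply Lemma A.4 to the cell partition from Lemma A.2. Then (4) and Lemma A.1(1) give $|T_BG|=O(|G|+\Lambda q_B)$. $\square$
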